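# TREE-SPARSE KKT SYSTEMS WITH SPARSE BLOCKS: OPERATION COUNTS BELOW BLOCK ELIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block elimination on the scenario tree solves the KKT systems of multistage convex stochastic programs with $O(\hat l^3)$ operations per node, or $O(\hat l^\omega)$ with fast matrix multiplication, where $\hat l$ bounds the block dimensions. We show that sparsity inside the blocks lowers this exponent, whatever the sparsity pattern. Every non-singular system with $O(\hat l)$ nonzeros per node is solved exactly by a Las Vegas algorithm with $\tilde O(\hat l^{\omega'})$ expected operations per node, where $\omega'=\omega-(\omega-2)^2/(2\omega-3)$. This exponent is $8/3$ with classical multiplication and below $2.293$ with fast multiplication. A similar saving holds for dense blocks that are shared by sufficiently many nodes. If an arbitrarily small perturbation of the sparse system is admitted, $O(\hat l^2\log 2N)$ operations per node suffice on a tree with $N$ nodes. All counts refer to exact arithmetic; floating point stability is not claimed.

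*Mathematics Subject Classification.* 90C15, 65F50, 68W30.

*Key words and phrases.* Multistage stochastic programs, local sparsity, treewidth, block Krylov methods.

## 1. Introduction

An interior point method for a multistage stochastic program spends most of its effort on KKT systems. These systems are sparse on two levels. The scenario tree determines which blocks are present, and the model usually leaves most entries of each block zero. This paper asks how much can be gained from the second level when nothing is known about the positions of the nonzeros.

Steinbach [20] solves such systems by a recursion over the tree. Under node-wise regularity conditions he proves that the factorization exists and takes $O(\hat l^3|V|)$ operations. Here $V$ is the node set, and $\hat l$ bounds the local dimensions and the number of global constraints. He exploits local sparsity by inspection in a financial example and leaves general patterns open. Recent work on such recursions treats special substructures of the blocks [6] and parallel execution [19].

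The best general bound known to us comes from the theory of treewidth. Fomin et al. [9] showed how to eliminate in matrices of small treewidth without assumptions on the pivots. Solomonik [18] factors any matrix of order $n$ and treewidth $\tau$ with $O(n\tau^{\omega-1})$ operations, where $\omega$ is an exponent of matrix multiplication. This removes the node-wise conditions of [20] and gives $O(\hat l^\omega|V|)$. The bound does not profit from sparse blocks in general, since a block with $O(\hat l)$ nonzeros can have the pattern of an expander graph, whose treewidth is proportional to $\hat l$. Krylov methods [12, 21] and the sparse solvers [13, 17] profit from any sparsity pattern, but their bounds are at least quadratic in the order of the system, and hence in $|V|$.

We obtain linear complexity in the tree size together with a local exponent below $\omega$. Let $z$ be $\hat l$ plus the average number of nonzeros per node. Theorem 1 and Corollary 1 solve every non-singular tree-sparse KKT system exactly with
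$$
\tilde O\Big(|V|\,\hat l^{\omega}\min\{1,\;z/\hat l^{\omega-1}\}^{\theta}\Big),\qquad \theta:=\frac{\omega-2}{2\omega-3},
$$
expected operations, where only powers of $\log 2\hat l$ are suppressed. This saves a power of $\hat l$ over [18, 20] whenever $z\le\hat l^{\omega-1-\eta}$ for a fixed $\eta>0$. For $z=O(\hat l)$ and $|V|\ge\hat l^{\omega-2}$ it also saves a power of $\hat l$ over Krylov methods. The result extends to general sparse matrices of small treewidth (Corollary 2) and to dense blocks shared by many nodes (Theorem 2). Nothing is gained for unrelated dense blocks. Finally, Theorem 3 reduces the count to $O(|V|\,\hat l z\log 2|V|)$ if the matrix may be perturbed by an arbitrarily small amount.

The main tool is the block Krylov representation of an inverse due to Eberly, Giesbrecht, Giorgi, Storjohann, and Villard [8]; see also [7]. Applying it node by node does not help, because each node then passes a dense Schur complement to its parent. We apply it instead to clusters of nodes. The clusters are large enough to make dense operations rare, and small enough to keep the Krylov sequences short.

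Sect. 2 defines the problem class, and Sect. 3 relates it to the interior point framework. The exact algorithm is developed and analyzed in Sect. 4. Shared blocks and perturbed systems are treated in Sect. 5, and Sect. 6 lists open questions.

## 2. Problem class

### 2.1. General tree-sparse systems

We consider a linear system
$$
Ky=r,\qquad K\in\mathbf R^{n\times n}. \tag{1}
$$
A *decomposition of width $d$* consists of a rooted binary tree with node set $V$, bags $B_j\subseteq\{1,\dots,n\}$ with $|B_j|\le d$, and matrices $K_j$ whose rows and columns are indexed by $B_j$. We require two properties.

(D1) For each index $\alpha$, the nodes $j$ with $\alpha\in B_j$ form a nonempty connected subtree.

(D2) $K=\sum_{j\in V}K_j$, where each $K_j$ is extended by zeros.

The root of the subtree in (D1) is denoted by $\operatorname{top}(\alpha)$. Writing $\operatorname{nnz}$ for the number of nonzeros, we set
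$$
N:=|V|,\qquad Z:=Nd+\sum_{j\in V}\operatorname{nnz}(K_j),\qquad E:=Nd^\omega .
$$
Thus $Z$ measures the size of the data and $E$ the cost of block elimination.

*Regularity condition.* The only assumption is that $K$ is non-singular. Symmetry is not required.

*Conventions.* An asterisk denotes transposition, and norms are Euclidean or spectral. We count exact arithmetic operations, comparisons, and draws of random integers from ranges of size polynomial in $Nd$. Index computations that depend only on the pattern are done beforehand. A Las Vegas algorithm always returns the correct result, and its cost is an expected value. The symbol $\tilde O$ hides powers of $\log 2d$, but no factor depending on $N$.

We fix $\omega\in(2,3]$ such that matrices of order $d$ can be multiplied with $O(d^\omega)$ operations. Recursive block elimination inverts a matrix at the same cost if its leading principal minors are nonzero [5].

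### 2.2. Multistage convex stochastic programs

Now let $V$ be a scenario tree of arbitrary shape, with parents $\pi(j)$, successor sets $S(j)$, and node probabilities $p_j$. The programs of [20] are
$$
\begin{aligned}
\min_x\ \sum_{j\in V}p_j\varphi_j(x_j)\quad\text{s.t.}\quad
&G_jx_{\pi(j)}+h_j=P_jx_j, && F_j^xx_j+e_j^x=0,\\
&F_j^rx_j\in[r_{lj},r_{uj}], && x_j\in[b_{lj},b_{uj}]\qquad(j\in V),\\
&\textstyle\sum_{j\in V}p_jF_jx_j+e_V=0,
\end{aligned}
$$
with convex $\varphi_j\in C^2(\mathbf R^{n_j})$. The term with $G_j$ is absent at the root. The matrices $P_j,F_j^x,F_j^r,F_j$ have $l_j,l_j^x,l_j^r,m$ rows, respectively, and $l_j+l_j^x\le n_j$. We put $\hat l:=\max_j\max(n_j,l_j^r,m)$.

## 3. Interior point approach

After the slacks are eliminated and the probabilities are absorbed into the blocks, a primal-dual Newton step is determined by the following system [20, Sects. 3 and 4]:
$$
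\begin{aligned}
(H_j+\Phi_j+F_j^{r*}\Psi_jF_j^r)x_j+P_j^*\lambda_j-\sum_{k\in S(j)}G_k^*\lambda_k-F_j^{x*}\mu_j^x-F_j^*\mu&=f_j,\\
G_jx_{\pi(j)}-P_jx_j&=h_j,\\
F_j^xx_j&=e_j^x\qquad(j\in V),\\
\textstyle\sum_{j\in V}F_jx_j&=e_V .
\end{aligned}\tag{2}
$$
Here $H_j$ is the local Hessian, and the barrier terms $\Phi_j,\Psi_j$ are diagonal. The system is non-singular under the global regularity conditions of [20, Lemma 2], and also under the node-wise conditions of [20, Lemma 4]. We define
$$
z:=\hat l+\frac1{|V|}\sum_{j\in V}\operatorname{nnz}(H_j,G_j,P_j,F_j^x,F_j^r,F_j).
$$

The product $F_j^{r*}\Psi_jF_j^r$ may be dense although its factors are sparse, so we do not form it. We introduce unknowns $w_j$ with equations $F_j^rx_j-w_j=0$ and write $F_j^{r*}\Psi_jw_j$ in the first line of (2). The extended system is equivalent to (2).

**Lemma 1.** *The extended system has a decomposition with $d=5\hat l$, $N=|V|$, and $Z=O(|V|z)$.*

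*Proof.* Index the four lines of (2) like $x_j,\lambda_j,\mu_j^x,\mu$, and the new equations like $w_j$. Order the children of each node. Define a binary tree on $V$ in which the successors of $j$ are its first child and its next sibling, as far as they exist.

Let $B_j$ consist of the indices of $x_j,\lambda_j,\mu_j^x,w_j,x_{\pi(j)},\mu$. Then $|B_j|\le5\hat l$. Let $K_j$ collect all blocks with subscript $j$, including $G_j$ and $-G_j^*$. This gives (D2) and the bound on $Z$.

The indices of $x_j$ occur at $j$ and at its children, and these nodes form a path in the binary tree. The indices of $\mu$ occur everywhere, and all others occur at one node. Hence (D1) holds. □

It therefore suffices to treat system (1).

## 4. Tree-sparse solution algorithm

The algorithm has two integer parameters, a cluster size $s$ and a block size $b$, with $1\le s,b\le d$.

### 4.1. Stretching

A row of $K$ may involve many nodes. We first split such rows by introducing partial sums, a form of matrix stretching [11].

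For $\alpha\in B_j$ with $j\ne\operatorname{top}(\alpha)$, introduce an unknown $a_{j\alpha}$. For each $j\in V$ and $\alpha\in B_j$, impose
$$
(K_jy)_\alpha+\sum_{\substack{i\text{ successor of }j\\ \alpha\in B_i}}a_{i\alpha}=
\begin{cases}a_{j\alpha},&j\ne\operatorname{top}(\alpha),\\ r_\alpha,&j=\operatorname{top}(\alpha).\end{cases}\tag{3}
$$
We say that these equations belong to node $j$. Their matrix $\tilde K$ is square, of order $\sum_j|B_j|\le Nd$.

By (D1), the equations of the first kind say that $a_{j\alpha}$ is the sum of $(K_iy)_\alpha$ over all nodes $i$ of the subtree rooted at $j$. The equations of the second kind then say that $Ky=r$. Thus (3) is equivalent to (1), and $\tilde K$ is non-singular.

Let the *extended bag* $\tilde B_j$ consist of the $y_\alpha$ with $\alpha\in B_j$ and of the unknowns $a_{i\alpha}$ for which $i$ is $j$ or a successor of $j$. Then $|\tilde B_j|\le4d$, the extended bags satisfy (D1), and the equations of node $j$ involve only $\tilde B_j$. Multiplying the row block of $j$, or its transpose, by a vector takes one product with $K_j$ or $K_j^*$ and $O(d)$ further operations.

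### 4.2. Clusters

Next we cut the tree into pieces with few neighbors. Partitions of this kind are standard, cf. [10].

**Lemma 2.** *The tree can be partitioned into connected clusters of at most $s$ nodes so that contracting the clusters gives a rooted binary tree. There is one cluster if $N<s$, and there are at most $7N/s$ clusters otherwise.*

*Proof.* Assume $N\ge s$ and visit the nodes from the leaves to the root. At node $j$, delete the nodes marked so far from the subtree rooted at $j$, and mark $j$ if its component has at least $s$ nodes. The components that cause marks are disjoint, so at most $N/s$ nodes are marked. Every component of unmarked nodes has fewer than $s$ nodes.

Now mark also the lowest common ancestors of all pairs of marked nodes. The marked set then has at most $2N/s$ nodes and is closed under taking lowest common ancestors. As clusters take the single marked nodes and the components of unmarked nodes.

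At most one marked node lies directly below a given component, because the lowest common ancestor of two such nodes would lie in the component. Hence the contracted tree is binary. Every component contains the root or hangs from a marked node, so there are at most $4N/s+1$ components. The total is at most $6N/s+1\le7N/s$. □

An unknown of (3) is *interior* to a cluster $c$ if it occurs only in extended bags of $c$. Unknowns that occur in several clusters are *coupling* unknowns. Let $u_c$ be the interior unknowns of $c$, let $v$ be the vector of all coupling unknowns, and let $v_c$ be the part of $v$ that occurs in $c$.

At most three edges leave $c$. By (D1), every component of $v_c$ lies in the extended bag at the outer end of one of them. Thus $v_c$ has at most $12d$ components. The equations of the nodes in $c$ read
$$
R_cu_c+Q_cv_c=r_c .
$$

To avoid pivoting we pass to the normal equations of (3), as in [2, 5]. The columns of $\tilde K$ belonging to $u_c$ are linearly independent and vanish outside the rows of $c$. Hence the interior part of $\tilde K^*\tilde K$ is block diagonal, with blocks
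$$
M_c:=R_c^*R_c>0 .
$$
Define
$$
(W_c\ \ \xi_c):=M_c^{-1}R_c^*(Q_c\ \ r_c),\qquad
Y_c:=Q_c^*(Q_c-R_cW_c),\qquad g_c:=Q_c^*(r_c-R_c\xi_c). \tag{4}
$$
Eliminating the interior unknowns gives
$$
u_c=\xi_c-W_cv_c,\qquad Yv=\sum_cg_c,\qquad Y:=\sum_cY_c , \tag{5}
$$
with summands extended by zeros. As a Schur complement of $\tilde K^*\tilde K$, the matrix $Y$ is positive definite.

### 4.3. Condensation

We now evaluate (4) without forming $M_c$. Let $c$ have $N_c$ nodes, and put
$$
Z_c:=N_cd+\sum_{j\in c}\operatorname{nnz}(K_j),\qquad k:=\lceil4N_cd/b\rceil,\qquad \nu:=kb\le5N_cd .
$$
Append an identity block to $M_c$ to obtain a positive definite matrix $M$ of order $\nu$. A product of $M$, $R_c$, $Q_c$, or their transposes with a vector costs $O(Z_c)$.

Following [8], choose scalars $t_1,\dots,t_k$ and set
$$
D:=\operatorname{Diag}(t_1I_b,\dots,t_kI_b),\qquad \hat M:=DMD,\qquad U:=(I_b\ \cdots\ I_b)^*\in\mathbf R^{\nu\times b},
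$$
$$
L:=(U\ \ \hat MU\ \cdots\ \hat M^{k-1}U),\qquad
\mathcal H:=L^*\hat ML=\big(U^*\hat M^{i+i'+1}U\big)_{0\le i,i'<k}.
$$
If the block Hankel matrix $\mathcal H$ is non-singular, then so are $L$ and $D$, and
$$
M^{-1}=DL\mathcal H^{-1}L^*D. \tag{6}
$$
The next lemma is essentially [8, Theorem 2.1]. We include its short proof.

**Lemma 3.** *If the leading principal minors of $M$ are nonzero, then $\det L$ is a nonzero polynomial in $t_1,\dots,t_k$ of degree at most $\nu^2$.*

*Proof.* The degree is at most $b\sum_{i<k}2i\le\nu^2$. For $k=1$ we have $L=I_b$. For $k>1$ set $t_k=0$, and let primes denote the objects built from the leading submatrix of $M$ of order $(k-1)b$. Then
$$
L=\begin{pmatrix}U'&\hat M'L'\\ I_b&0\end{pmatrix},\qquad \det L=\pm(\det D')^2\det M'\det L' .
$$
This polynomial is nonzero by induction. □

To handle $\mathcal H$ we use a special case of a theorem of Bostan, Jeannerod, Mouilleron, and Schost [4, Theorem 1]. Let $J_0$ be the down-shift matrix of order $\nu$, and let $J_1$ be the cyclic down-shift matrix.

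> Suppose that $J_0X-XJ_1^*$ is given as the product of a $\nu\times\rho$ and a $\rho\times\nu$ matrix, where $\rho\le\nu$. A Las Vegas algorithm either reports that $X$ is singular or computes a representation of $X^{-1}$, using $O(\rho^{\omega-1}\nu)$ operations up to powers of $\log\nu$. With this representation, $X^{-1}$ can be applied to $\beta\ge\rho$ vectors using $O(\rho^{\omega-2}\beta\nu)$ operations, again up to powers of $\log\nu$.

Since $\nu\le5d^2$, the logarithmic factors are covered by $\tilde O$.

**Lemma 4.** *For given $t_1,\dots,t_k$, one can either detect that $\mathcal H$ is singular or compute all quantities in (4), at an expected cost of*
$$
O(sd^2Z_c/b)+\tilde O(N_cd^2b^{\omega-2}).
$$
*The blocks $K_j$ are accessed only in $O(sd/b)$ successive rounds. In each round, $K_j$ or $K_j^*$ is applied to $O(d)$ vectors for each $j\in c$.*

*Proof.* (a) The blocks $U^*\hat M^iU$, $1\le i<2k$, are obtained by applying $\hat M$ successively $2k-1$ times to $b$ vectors. Products with $U$, $U^*$, and $D$ cost $O(\nu)=O(Z_c)$ per vector.

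(b) Number blocks and positions from zero. In both rows and columns of $\mathcal H$, move position $a$ of block $i$ to position $ak+i$. The resulting matrix $X$ is a $b\times b$ array of Hankel matrices of order $k$. If neither $\alpha$ nor $\alpha'$ is divisible by $k$, then
$$
(J_0X-XJ_1^*)_{\alpha\alpha'}=X_{\alpha-1,\alpha'}-X_{\alpha,\alpha'-1}=0 ,
$$
because both entries lie on one antidiagonal of the same Hankel matrix. So $J_0X-XJ_1^*$ vanishes outside $b$ rows and $b$ columns. A factorization with $\rho=2b\le\nu$ can therefore be written down with $O(\nu b)$ operations. By the quoted theorem, testing $\mathcal H$ and applying its inverse to $12d+1$ vectors costs $\tilde O(b^{\omega-2}d\nu)$.

(c) Form the columns of $Q_c$ by products with unit vectors. Then form $R_c^*(Q_c\ \ r_c)$, pad it with zeros to size $\nu\times(12d+1)$, and apply (6). A product $L^*C$ consists of the blocks $U^*\hat M^iC$, $0\le i<k$. A product $LC$, where $C$ has row blocks $C_0,\dots,C_{k-1}$, is evaluated as
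$$
UC_0+\hat M\big(UC_1+\hat M(UC_2+\cdots)\big).
$$
Each takes $k-1$ successive applications of $\hat M$ to $O(d)$ vectors. This yields $W_c$ and $\xi_c$. Two more rounds yield $Y_c$ and $g_c$.

Parts (a) and (c) comprise $O(k)=O(sd/b)$ rounds of cost $O(dZ_c)$ each. Part (b) gives the second term. □

In every cluster we draw the $t_i$ independently and uniformly from $\{1,\dots,50sd^2N\}$. Then $D$ is non-singular, so $\mathcal H$ is singular only if $\det L=0$. The numbers $\nu^2$ sum to at most $5sd\cdot5Nd$ over all clusters. By Lemma 3 and the Schwartz–Zippel inequality, all clusters succeed simultaneously with probability at least $1/2$. After a failure we repeat the whole condensation with new random values, which at most doubles the expected cost.

### 4.4. Recursion

It remains to solve the system for $v$ in (5). If there is only one cluster, this system is void. Otherwise the index sets of the $v_c$ satisfy (D1) on the contracted tree, and we remove leaves one at a time, as in [20].

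Let $c$ be a leaf with parent $c'$. The components of $v_c$ that are not in $v_{c'}$ occur in no other remaining cluster. Their block of $Y_c$ is therefore a principal submatrix of the current system matrix, and so it is positive definite. We eliminate these components and add the resulting Schur complement and right hand side to $Y_{c'}$ and $g_{c'}$. The new system is positive definite and has the same form on a smaller tree.

At the root we solve for all remaining unknowns. An outward substitution then gives $v$, and (5) gives the $u_c$. The recursion costs $O(d^\omega)$ per cluster, hence $O(E/s)$ in total by Lemma 2. Recovering the $u_c$ costs $O(Nd^2)$.

### 4.5. Summary and overview

Table 1 collects the costs, using $\sum_cN_c=N$ and $\sum_cZ_c=Z$.

**Table 1.** Expected operation counts, summed over all clusters.

| Step | Task | Operations |
|---|---|---|
| (i) | Products with $K_j$, $K_j^*$, $D$, $U$, $U^*$ | $O\big(s\,(d/b)\,dZ\big)$ |
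| (ii) | Block Hankel systems | $\tilde O\big((b/d)^{\omega-2}E\big)$ |
| (iii) | Recursion on the contracted tree | $O(E/s)$ |
| (iv) | Recovery of the interior unknowns | $O(Nd^2)$ |

Balancing the first three entries gives the main result.

**Theorem 1.** *Let $K$ be non-singular and given with a decomposition of width $d$. In exact arithmetic, a Las Vegas algorithm solves $Ky=r$ with*
$$
\tilde O\Big(\min\big\{E,\;E^{1-\theta}(dZ)^{\theta}\big\}\Big),\qquad\theta=\frac{\omega-2}{2\omega-3},
$$
*expected operations.*

*Proof.* Put $\gamma:=E/(dZ)$. If $\gamma\le1$, take $s=1$ and evaluate (4) with dense matrices, all of whose dimensions are $O(d)$. Together with the recursion this costs $O(E)$.

Let $\gamma>1$. Since $Z\ge Nd$, we have $\gamma\le d^{\omega-2}$. Hence $\gamma^\theta$ and $d\gamma^{-1/(2\omega-3)}$ both lie in $[1,d]$. Choose
$$
s:=\lceil\gamma^\theta\rceil,\qquad b:=\lceil d\gamma^{-1/(2\omega-3)}\rceil .
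$$
Then $1\le s,b\le d$, and rounding changes each value by a factor of at most two. Step (i) costs
$$
O\big(\gamma^{\theta+1/(2\omega-3)-1}E\big)=O(\gamma^{-\theta}E),
$$
because $(\omega-2)+1-(2\omega-3)=-(\omega-2)$. Steps (ii) and (iii) cost $\tilde O(\gamma^{-\theta}E)$, and step (iv) is dominated by the bound for step (ii). Finally, $\gamma^{-\theta}E=E^{1-\theta}(dZ)^\theta$. □

Lemma 1 turns this into a statement on stochastic programs.

**Corollary 1.** *On any scenario tree, every non-singular KKT system (2) can be solved exactly with*
$$
\tilde O\Big(|V|\,\hat l^\omega\min\{1,\;z/\hat l^{\omega-1}\}^\theta\Big)
$$
*expected operations. For $z=O(\hat l)$ this is $\tilde O(|V|\,\hat l^{\omega'})$, where*
$$
\omega':=\omega-\frac{(\omega-2)^2}{2\omega-3}<\omega .
$$

The next statement can be compared directly with the bound $O(n\tau^{\omega-1})$ of [18]. Note that we solve a system, whereas [18] also produces a factorization.

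**Corollary 2.** *Let $K$ be non-singular of order $n$, and let a tree decomposition of its symmetrized pattern be given, with bags of at most $\tau+1$ indices, $1\le\tau<n$. Then $Ky=r$ can be solved exactly with*
$$
\tilde O\Big(n\tau^{\omega-1}\min\{1,\;\operatorname{nnz}(K)/(n\tau^{\omega-2})\}^\theta\Big)
$$
*expected operations. For $\operatorname{nnz}(K)=O(n)$ this is $\tilde O(n\tau^{\omega'-1})$.*

*Proof.* Without increasing the maximal bag size, the tree decomposition can be made binary, with $O(n)$ nodes and with adjacent bags differing in at most one index [14, Sect. 13.1]. Apply Lemma 2 with $s=\tau$, unite the bags in each cluster, and assign each nonzero to one bag containing both its indices. This gives a decomposition with $d=2\tau$ and $N=O(n/\tau)$. Since $\operatorname{nnz}(K)\ge n$, we have $Z=O(\operatorname{nnz}(K))$. Now apply Theorem 1. □

*Other fields.* Theorem 1 does not depend on the use of large real numbers. It holds over every field with at least $(2Nd)^{C}$ elements, where $C$ is an absolute constant and $\omega$ is valid for that field.

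Indeed, positive definiteness was needed only to make the leading principal minors of the $M_c$, and of $Y$ in elimination order, nonzero. This amounts to the non-vanishing of at most $Nd$ prescribed principal minors of $\tilde K^*\tilde K$. As in [2], use $\tilde K^*\Delta\tilde K$ instead, with a random diagonal matrix $\Delta$ and correspondingly weighted right hand side. By the Cauchy–Binet formula, each principal minor is a nonzero polynomial of degree at most $Nd$ in the entries of $\Delta$. The Schwartz–Zippel inequality therefore applies again, with the $t_i$ drawn from nonzero field elements. Lemma 3 and the theorem from [4] hold over such fields. A failure is detected as a singular $\mathcal H$ or a zero pivot.

## 5. Local sparsity

### 5.1. Shared dense blocks

In many models the blocks depend only on the stage, and the randomness lies in costs, right hand sides, and a few coefficients. Block elimination cannot reuse its factors in this case, because $\Phi_j$ and $\Psi_j$ vary from node to node. The condensation only multiplies by the blocks, and such products can be collected over the whole tree.

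We say that a decomposition has *$q$ shared blocks* if $K_j=K_j'+K_j''$, where $K_j''$ is given as a sum of a bounded number of terms $\Delta A\Delta'$. In each term, $A$ is one of $q$ fixed matrices of order $d$. The factors $\Delta,\Delta'$ may depend on the node and have at most one nonzero in each row and column.

We use a theorem of Lotti and Romani [15]: for every $\eta>0$ there is an integer $\kappa$ such that a $d\times d$ matrix can be multiplied by a $d\times d^\kappa$ matrix with $O(d^{\kappa+1+\eta})$ operations.

**Theorem 2.** *Fix $\eta>0$ and a corresponding $\kappa$. If $K$ is non-singular, its decomposition has $q$ shared blocks, and $N\ge qd^\kappa$, then the bound of Theorem 1 holds with $Z$ replaced by*
$$
Z':=Nd^{1+\eta}+\sum_{j\in V}\operatorname{nnz}(K_j').
$$

*Proof.* If $dZ'\ge E$, form each $K_j$ with $O(d^2)$ operations and use the dense variant.

Otherwise, carry out the rounds of Lemma 4 simultaneously in all clusters. Splitting into groups of $d^\kappa$ columns shows that one matrix can be applied to $\beta$ vectors with $O((\beta+d^\kappa)d^{1+\eta})$ operations. In one round, the $q$ shared matrices and their transposes are applied to $O(Nd)$ vectors in total. This costs
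$$
O\big((Nd+qd^\kappa)d^{1+\eta}\big)=O(Nd^{2+\eta}).
$$
The remaining work of the round costs $O(Nd^2+d\sum_j\operatorname{nnz}(K_j'))$. Hence step (i) of Table 1 costs $O(s(d/b)\,dZ')$, and the other steps are unchanged. Since $Z'\ge Nd$, the parameter choice in Theorem 1 applies with $Z'$. □

Suppose that each of $H_j,G_j,P_j,F_j^x,F_j^r,F_j$ is a multiple of one of $q$ fixed matrices plus a matrix with $O(\hat l)$ nonzeros. If $|V|\ge q(5\hat l)^\kappa$, then a non-singular system (2) is solved with $\tilde O(|V|\,\hat l^{\omega'+\eta})$ expected operations, for arbitrary barrier terms. The constant $\kappa$ may be very large when $\eta$ is small.

### 5.2. Perturbation and marching

A smaller count is possible if $K$ may be perturbed. We reorder the matrix so that it has few superdiagonals, and place a small number on the next diagonal. Each equation except the last few then determines one new unknown. Recurrences of this type are classical, as in Hyman's method for Hessenberg matrices [22] and in marching methods [3]. The ordering adapts the usual argument that bounds pathwidth in terms of treewidth.

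**Lemma 5.** *Let $\sigma:=\min\{n,\ d(1+\lfloor\log_2N\rfloor)\}$. The rows and columns of $K$ can be permuted separately so that the entry in position $(i,i')$ vanishes whenever $i'\ge i+\sigma$.*

*Proof.* We may assume $\sigma<n$. List the nodes in postorder, always visiting the larger of two successor subtrees first. Order the rows $\alpha$ by the position of $\operatorname{top}(\alpha)$. Order the columns by the first node whose bag contains them.

Fix a node $j$. Let $\rho$ be the number of indices whose top node precedes $j$, and let $\mathcal C$ be the union of the bags up to and including $j$. Then $\mathcal C$ is an initial segment of the column order. A row with top node $j$ has a position $i>\rho$, and all its nonzeros lie in $\mathcal C$. It thus suffices to prove $|\mathcal C|\le\rho+\sigma$.

Let $\alpha\in\mathcal C$ have a top node that does not precede $j$. Start at a node, not later than $j$, whose bag contains $\alpha$, and walk up toward $\operatorname{top}(\alpha)$. Let $a$ be the first node on this path that does not precede $j$. By (D1), $\alpha\in B_a$. Since subtrees are intervals in postorder, $j$ lies in the subtree of $a$.

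If $a\ne j$, the successor of $a$ on the path precedes $j$. So $j$ lies in the successor subtree of $a$ that is visited second, which contains less than half of the nodes of the subtree of $a$. At most $\lfloor\log_2N\rfloor$ ancestors of $j$ have this property. The indices $\alpha$ in question therefore lie in at most $1+\lfloor\log_2N\rfloor$ bags. □

In this ordering, let $\Gamma$ have ones in the positions $(i,i+\sigma)$, $1\le i\le n-\sigma$, and zeros elsewhere. Then $\|\Gamma\|\le1$.

**Theorem 3.** *Let $K$ be non-singular and given with a decomposition of width $d$. Let $\epsilon>0$ be given with $\delta:=\epsilon\|K^{-1}\|<1$. In exact real arithmetic, a deterministic algorithm computes the solution $y_\epsilon$ of $(K+\epsilon\Gamma)y_\epsilon=r$ with*
$$
O(dZ\log 2N)
$$
*operations and $O(n)$ numbers of working storage. These bounds are independent of $\epsilon$, and the solution $y$ of (1) satisfies*
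$$
\|y_\epsilon-y\|\le\frac{\delta}{1-\delta}\,\|y\| .
$$

*Proof.* Since $\delta<1$, the matrix $K+\epsilon\Gamma$ is non-singular. The identity $y_\epsilon-y=-\epsilon K^{-1}\Gamma y_\epsilon$ gives $\|y_\epsilon-y\|\le\delta(\|y\|+\|y_\epsilon-y\|)$, which is the error bound.

Split the rows into groups of $n-\sigma$ and $\sigma$, and the columns into groups of $\sigma$ and $n-\sigma$:
$$
K+\epsilon\Gamma=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix}.
$$
By Lemma 5, $K_{12}$ is lower triangular with all diagonal entries equal to $\epsilon$. The system is therefore equivalent to
$$
Cy_1=r_2-K_{22}K_{12}^{-1}r_1,\qquad y_2=K_{12}^{-1}(r_1-K_{11}y_1),
$$
where $C:=K_{21}-K_{22}K_{12}^{-1}K_{11}$ is non-singular of order $\sigma$.

By sparse triangular substitution, a product of $C$ or $C^*$ with a vector costs $O(Z)$ and needs $O(n)$ storage. The conjugate gradient method for the normal equations of $C$ reaches the exact solution in at most $\sigma$ steps [12]. The total cost is $O(\sigma Z)$. □

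*Discussion.* For system (2) the count is $O(|V|\,\hat lz\log2|V|)$, and fast matrix multiplication is not used. Any relative accuracy can be reached at this cost once an upper bound on $\|K^{-1}\|$ is known. However, the substitution divides repeatedly by $\epsilon$, and intermediate numbers can be exponentially large in $n$. Theorem 3 is a statement on arithmetic complexity only.

### 5.3. Summary

Table 2 compares the bounds for $O(\hat l)$ nonzeros per node. Its last line relies on the recently announced bound of [16], which none of our proofs uses.

**Table 2.** Exponent of $\hat l$ in the cost per node for $z=O(\hat l)$. The last column carries an additional factor $\log2|V|$, and $\eta>0$ is arbitrarily small.

| Multiplication | Block elimination [18, 20] | Exact (Corollary 1) | Perturbed (Theorem 3) |
|---|---|---|---|
| classical | $3$ | $8/3$ | $2$ |
| Strassen | $2.81$ | $2.56$ | $2$ |
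| [1] | $2.372$ | $2.293$ | $2$ |
| [16] | $9/4+\eta$ | $53/24+\eta$ | $2$ |

## 6. Conclusions

Sufficiently sparse blocks lower the local exponent for non-singular tree-sparse KKT systems below that of block elimination. The saving requires no analysis of the local pattern, and the exact algorithm remains linear in the size of the tree.

Two questions remain open. The first is whether a count close to $dZ$, which Theorem 3 attains for a perturbed matrix, is possible for the exact solution. The second is whether a similar saving can be obtained in floating point arithmetic. Normal equations and Krylov bases can be badly conditioned, so this would require a stabilized condensation step.

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *More asymmetry yields faster matrix multiplication*, in Proc. SODA, 2025.

[2] N. Alon and R. Yuster, *Matrix sparsification and nested dissection over arbitrary fields*, J. ACM, 60 (2013).

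[3] R. E. Bank and D. J. Rose, *Marching algorithms for elliptic boundary value problems. I: The constant coefficient case*, SIAM J. Numer. Anal., 14 (1977), pp. 792–829.

[4] A. Bostan, C.-P. Jeannerod, C. Mouilleron, and É. Schost, *On matrices with displacement structure: generalized operators and faster algorithms*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 733–775. Numbering as in arXiv:1703.03734.

[5] J. R. Bunch and J. E. Hopcroft, *Triangular factorization and inversion by fast matrix multiplication*, Math. Comp., 28 (1974), pp. 231–236.

[6] L. Callens and W. Decré, *Exploiting micro-structure in the generalized Riccati recursion for optimal control*, arXiv:2608.29238, 2026.

[7] S. Casacuberta and R. Kyng, *Faster sparse matrix inversion and rank computation in finite fields*, arXiv:2106.09830, 2021.

[8] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, and G. Villard, *Faster inversion and other black box matrix computations using efficient block projections*, in Proc. ISSAC, 2007. arXiv:cs/0701188.

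[9] F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh, and M. Wrochna, *Fully polynomial-time parameterized computations for graphs and matrices of low treewidth*, arXiv:1511.01379, 2015.

[10] G. N. Frederickson, *Data structures for on-line updating of minimum spanning trees, with applications*, SIAM J. Comput., 14 (1985), pp. 781–798.

[11] J. F. Grcar, *Matrix stretching for linear equations*, arXiv:1203.2377.

[12] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[13] J. A. Kelner, *Solving linear systems in $\tilde O(mn\log\frac\kappa\epsilon)$ bit operations*, arXiv:2609.38101, 2026.

[14] T. Kloks, *Treewidth: Computations and Approximations*, Lecture Notes in Comput. Sci. 842, Springer, 1994.

[15] G. Lotti and F. Romani, *On the asymptotic complexity of rectangular matrix multiplication*, Theoret. Comput. Sci., 23 (1983), pp. 171–185.

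[16] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[17] R. Peng and S. Vempala, *Solving sparse linear systems faster than matrix multiplication*, arXiv:2007.10254, 2020.

[18] E. Solomonik, *Sparse LDL, LU, and inverse butterfly factorization via tree decomposition*, arXiv:2504.20305, 2025.

[19] J. Sousa-Pinto, *Rake-compress Riccati recursions for parallel scenario-tree model predictive control*, arXiv:2608.01332, 2026.

[20] M. C. Steinbach, *Hierarchical sparsity in multistage convex stochastic programs*, Report 00-15, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 2000.

[21] D. H. Wiedemann, *Solving sparse linear equations over finite fields*, IEEE Trans. Inform. Theory, 32 (1986), pp. 54–62.

[22] J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford, 1965.
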